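# A short proof of a corrected global convergence theorem for an adaptive augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the global convergence theorem for the adaptive augmented Lagrangian trust region method of Curtis, Jiang, and Robinson. Under the original assumptions of twice continuously differentiable functions and bounded iterates, we give a short, self-contained proof of every assertion of that theorem but one. The exception is the claim that all limit points are feasible in the theorem's third case, where the penalty parameter vanishes. A polynomial example in two variables shows that this claim, and with it the theorem as published, is false. We prove the claim under an additional condition on the multipliers. The condition holds automatically for bounded multipliers and for the multiplier rule that the method's authors implemented, so in these settings the published statement is recovered in full.

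**Keywords** Nonlinear optimization · Augmented Lagrangians · Trust region methods · Steering methods · Global convergence

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30

## 1 Introduction

Augmented Lagrangian (AL) methods, which go back to Hestenes [10] and Powell [13], treat a constrained problem by minimizing a weighted sum of its Lagrangian and its squared constraint violation. Traditionally, the weight is revised only after a subproblem has been solved. Curtis, Jiang, and Robinson [7] proposed a trust region method that can revise it during every step computation, following the steering rules for exact penalty methods [4].

Their main result [7, Theorem 3.14] says that an infinite run with bounded iterates has one of three outcomes:

1. All limit points are infeasible stationary points.
2. The penalty parameter stays away from zero, and the limit points of a primal-dual subsequence are first-order optimal.
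3. The penalty parameter vanishes and all limit points are feasible. If, moreover, the number of penalty reductions between multiplier updates is bounded, then the limit points of a primal-dual subsequence are first-order optimal.

The published proof is long. It treats four cases, controls several series by Dirichlet's test, and imports a Cauchy decrease theorem. It also twice establishes a lower limit and then upgrades it to a limit by means of interlaced subsequences. The closest later analysis known to us [6] adapts this proof to a line search method.

Our aim is to replace it with a short argument. One telescoping inequality takes the place of the series. One direct argument covers all runs with finitely many multiplier updates, whether or not the penalty parameter vanishes. One residual bound gives both optimality statements, and gives them along the whole sequence of updates. We use no lemma of [7] and no outside convergence result.

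We do not prove the theorem exactly as published, because *the unconditional feasibility claim in the third outcome is false* (Proposition 4.1). Every other assertion is proved under the original assumptions. The feasibility claim is proved under the additional condition (3.7). This condition follows from the boundedness that the published use of Dirichlet's test requires, and it always holds for the multiplier rule implemented in [7].

Section 2 recalls the algorithm, and Sect. 3 contains the convergence proof. The counterexample is in Sect. 4, followed by closing remarks in Sect. 5.

Several ingredients come from earlier work. From [7] we keep the division according to the number of multiplier updates, as well as the way the steering condition is used at the end of Lemma 3.3. Lemma 3.1 is a form of the standard projected Cauchy estimate [3,12]. Shifting a penalty function so that it is monotone in its parameter is a known device for exact penalty methods [2,14]. Convergence proofs that exploit a reset of the radius after accepted steps appear in [9,11], and a related control of the radius is used in [8] to avoid the passage from a lower limit to a limit. The role of the product of the penalty parameter and the multiplier is classical [5, Sect. 4]; see [1] for a recent treatment.

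**Notation** Norms are Euclidean. A subscript $k$ on a problem function indicates its value at $x_k$, as in $c_k:=c(x_k)$.

## 2 The adaptive augmented Lagrangian trust region algorithm

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X:=\{x:l\le x\le u\},\tag{2.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. Let $J$ be the Jacobian of $c$ and $P$ the projection onto $X$. Put

$$\ell(x,y):=f(x)-c(x)^Ty,\qquad v(x):=\tfrac12\|c(x)\|^2,\qquad \mathcal L(x,y,\mu):=\mu\ell(x,y)+v(x).$$

For $\mu>0$, the first-order multiplier estimate $\pi=\pi(x,y,\mu):=y-c(x)/\mu$ satisfies

$$\nabla_x\mathcal L(x,y,\mu)=\mu\nabla_x\ell(x,\pi).\tag{2.2}$$

Stationarity is measured by

$$\begin{aligned}F_{\rm L}(x,y)&:=P[x-\nabla_x\ell(x,y)]-x,\\ F_{\rm AL}(x,y,\mu)&:=P[x-\nabla_x\mathcal L(x,y,\mu)]-x,\\ F_{\rm FEAS}(x)&:=P[x-\nabla v(x)]-x=F_{\rm AL}(x,y,0).\end{aligned}$$

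A pair $(x,y)$ is *first-order optimal* if $c(x)=0$ and $F_{\rm L}(x,y)=0$. A point $x$ is an *infeasible stationary point* if $c(x)\ne0$ and $F_{\rm FEAS}(x)=0$.

At iteration $k$, the predicted reductions in $v$ and $\mathcal L$ are

$$\Delta q^v_k(s):=v_k-\tfrac12\|c_k+J_ks\|^2,\qquad \Delta q_k(s):=-\nabla_x\mathcal L(x_k,y_k,\mu_k)^Ts-\tfrac12s^TH_ks,$$

where $H_k:=\mu_k\nabla^2_{xx}\ell(x_k,y_k)+J_k^TJ_k$. With $\phi_k:=\|F_{\rm FEAS}(x_k)\|$ and $\chi_k:=\|F_{\rm AL}(x_k,y_k,\mu_k)\|$, the corresponding trust region radii are

$$\theta_k:=\min\{\delta_k,\delta\phi_k\},\qquad\Theta_k:=\Gamma_k\min\{\delta_k,\delta\chi_k\}.\tag{2.3}$$

Both predicted reductions have the form $\Delta q(s)=-g^Ts-\frac12s^THs$. Given such a function and $x\in X$, let $d(\alpha):=P[x-\alpha g]-x$. The *Cauchy step with radius $R$ and fraction $\sigma$* is the first of the trials $d=d(1),d(\gamma),d(\gamma^2),\dots$ that satisfies

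$$\|d\|\le R\quad\text{and}\quad\Delta q(d)\ge-\sigma g^Td.\tag{2.4}$$

Let $\bar r_k$ be the Cauchy step for $\Delta q_k^v$ with radius $\theta_k$ and fraction $\varepsilon_r$. Let $\bar s_k$ be the one for $\Delta q_k$ with radius $\Theta_k$ and fraction $(\varepsilon_k+\varepsilon_r)/2$.

The numbers $\Gamma_k$ and $\varepsilon_k$ come from the search for $\bar r_k$. If some trial is longer than $\theta_k$ and $d$ is the last such trial, then $\Gamma_k:=\min\{2,\frac12(1+\|d\|/\theta_k)\}$; otherwise $\Gamma_k:=2$. The number $\varepsilon_k$ is the maximum of zero and the ratios $-\Delta q_k^v(d)/(d^TJ_k^Tc_k)$ over rejected trials of length at most $\theta_k$. We need only the immediate consequences $1\le\Gamma_k\le2$ and $0\le\varepsilon_k\le\varepsilon_r$.

The trial step $s_k$ and the steering step $r_k$ may be any vectors with

$$\Delta q_k(s_k)\ge\kappa_1\Delta q_k(\bar s_k)>0,\qquad x_k+s_k\in X,\qquad\|s_k\|\le\Theta_k,\tag{2.5a}$$

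$$\Delta q^v_k(r_k)\ge\kappa_2\Delta q^v_k(\bar r_k),\qquad x_k+r_k\in X,\qquad\|r_k\|\le\theta_k,\tag{2.5b}$$

$$\Delta q_k^v(s_k)\ge\min\{\kappa_3\Delta q_k^v(r_k),\ v_k-\tfrac12(\kappa_tt_j)^2\},\tag{2.5c}$$

where $t_j$ is the current feasibility target.

**Algorithm 1** (Algorithm 4 of [7])

Fix $\gamma,\gamma_\mu,\gamma_t,\gamma_T,\gamma_\delta,\kappa_1,\kappa_2,\kappa_3,\kappa_t,\varepsilon_r\in(0,1)$, $0<\eta_s\le\eta_{vs}<1$, $\Gamma_\delta>1$, and $\delta,\delta_R,\epsilon,Y>0$. Take $x_0\in X$, $y_0\in\mathbb R^m$, positive $\mu_0,\delta_0,t_0,t_1,T_1$, and $Y_1\ge\max\{Y,\|y_0\|\}$. Set $j=1$ and $k_0=0$. For $k=0,1,\dots$, do the following.

1. *Termination.* Stop if $(x_k,y_k)$ is first-order optimal or $x_k$ is an infeasible stationary point.

2. *Steering.* While $\chi_k=0$, multiply $\mu_k$ by $\gamma_\mu$. Compute $s_k$ and $r_k$ satisfying (2.5a) and (2.5b). While (2.5c) fails or $\chi_k=0$, multiply $\mu_k$ by $\gamma_\mu$ and recompute $s_k$.

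3. *Acceptance.* Let
$$\rho_k:=\frac{\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_k+s_k,y_k,\mu_k)}{\Delta q_k(s_k)}.$$
If $\rho_k<\eta_s$, set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_\delta\delta_k$. Otherwise the iteration is *successful* and $x_{k+1}=x_k+s_k$. In that case $\delta_{k+1}$ is $\max\{\delta_R,\Gamma_\delta\delta_k\}$ if $\rho_k\ge\eta_{vs}$, and $\max\{\delta_R,\delta_k\}$ if not.

4. *Multipliers.* Set $\mu_{k+1}=\mu_k$ and, by default, $y_{k+1}=y_k$. If $\|c_{k+1}\|\le t_j$, choose any $\widehat y_{k+1}$ with
$$\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|\le\min\{\|F_{\rm L}(x_{k+1},y_k)\|,\ \|F_{\rm L}(x_{k+1},\pi(x_{k+1},y_k,\mu_k))\|\}.\tag{2.6}$$
If in addition
$$\min\{\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|,\ \|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|\}\le T_j,\tag{2.7}$$
perform a *multiplier update*, as follows. Set $k_j=k+1$ and
$$t_{j+1}=\min\{\gamma_tt_j,t_j^{1+\epsilon}\},\quad T_{j+1}=\gamma_T\min\{1,\mu_k\}T_j,\quad Y_{j+1}=\max\{Y,t_{j-1}^{-\epsilon}\}.\tag{2.8}$$
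Set $y_{k+1}=(1-\alpha)y_k+\alpha\widehat y_{k+1}$ with the largest $\alpha\in[0,1]$ for which $\|y_{k+1}\|\le Y_{j+1}$, and increase $j$ by one.

In the analysis, $\mu_k$ denotes the value at the end of the steering phase. Thus $\chi_k>0$ and all of (2.5) holds. The sequence $\{\mu_k\}$ is nonincreasing, and it either tends to zero or is eventually constant.

The requirement $x_0\in X$ is tacit in [7] and costs nothing. Indeed, (2.5a) gives $2\delta_k\ge\operatorname{dist}(x_k,X)$, so an infinite run that starts outside $X$ must accept a step, and it stays in $X$ from then on.

## 3 Global convergence

Throughout this section we make the same assumption as [7, Sect. 3.2].

**Assumption 3.1** *Algorithm 1 generates an infinite sequence of iterates, and $\{x_k\}$ is bounded.*

Let $\mathcal S$ be the set of successful iterations. Our first lemma contains the facts we need about projected paths.

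**Lemma 3.1** *Let $x\in X$, $d(\alpha):=P[x-\alpha g]-x$, and $\chi:=\|d(1)\|$.*

*(i) For all $\alpha,\lambda>0$, we have $\|d(\lambda\alpha)\|\ge\min\{1,\lambda\}\|d(\alpha)\|$.*

*(ii) Let $M>0$, $\|H\|\le M$, $0\le R\le2\delta\chi$, and $\sigma\in[\varepsilon_r/2,\varepsilon_r]$. The Cauchy step $d$ with radius $R$ and fraction $\sigma$ satisfies $\Delta q(d)\ge\bar\kappa\chi R$, where $\bar\kappa>0$ depends only on $M,\delta,\gamma,\varepsilon_r$.*

*Proof* Each component has the form $d_i(\alpha)=-\operatorname{sign}(g_i)\min\{\alpha|g_i|,b_i\}$, where $b_i$ is the distance from $x_i$ to the relevant bound. This gives (i), and also

$$-g^Td(\alpha)\ge\|d(\alpha)\|^2/\alpha\ge\chi\|d(\alpha)\|\quad\text{for }0<\alpha\le1.\tag{3.1}$$

Let $\beta:=\min\{1,1/(2\delta),(1-\varepsilon_r)/(\delta M)\}$. Every trial $d$ with $\|d\|\le\beta R$ satisfies (2.4), since

$$\tfrac12d^THd\le M\beta\delta\chi\|d\|\le(1-\sigma)(-g^Td).$$

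If the Cauchy step is the first trial, its length is $\chi\ge\beta R$. Otherwise the preceding trial was longer than $\beta R$, so by (i) the Cauchy step has length at least $\gamma\beta R$. Now (2.4) and (3.1) give (ii) with $\bar\kappa=\varepsilon_r\gamma\beta/2$. □

The second lemma bounds both the accumulated decrease and the constraint violation while the multiplier is fixed, however often the penalty parameter is reduced.

**Lemma 3.2** *If $y_k=y$ for $a\le k\le b$, then*

$$v_b+\eta_s\sum_{k\in\mathcal S,\ a\le k<b}\Delta q_k(s_k)\ \le\ v_a+\mu_a\max_{a\le k\le b}\{\ell(x_a,y)-\ell(x_k,y)\}.\tag{3.2}$$

*Proof* Let $\underline\ell:=\min_{a\le k\le b}\ell(x_k,y)$ and $\Phi_k:=\mu_k(\ell(x_k,y)-\underline\ell)+v_k$. For $a\le k<b$ we have $\mu_{k+1}\le\mu_k$ and $\ell(x_{k+1},y)\ge\underline\ell$, so

$$\Phi_k-\Phi_{k+1}\ge\mathcal L(x_k,y,\mu_k)-\mathcal L(x_{k+1},y,\mu_k).$$

The right side is at least $\eta_s\Delta q_k(s_k)$ for $k\in\mathcal S$ and is zero otherwise. Sum over $k$, noting that $\Phi_b\ge v_b$ and that $\Phi_a$ is the right side of (3.2). □

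### 3.1 Finitely many multiplier updates

Measuring stationarity at the limiting value of the penalty parameter allows us to treat a zero limit and a positive limit together.

**Lemma 3.3** *If there are finitely many multiplier updates, then $\liminf\|c_k\|>0$ and $F_{\rm FEAS}(x_k)\to0$.*

*Proof* We consider only iterations after the last update, so that the multiplier $y$ and the targets $t$ and $T$ are fixed. Let $\mu_*:=\lim\mu_k\ge0$ and $\psi(x):=\|F_{\rm AL}(x,y,\mu_*)\|$. Since $P$ is nonexpansive and $\{\nabla_x\ell(x_k,y)\}$ is bounded,

$$\chi_k=\psi(x_k)+o(1)\quad\text{and}\quad\|F_{\rm AL}(x_{k+1},y,\mu_k)\|=\psi(x_{k+1})+o(1).\tag{3.3}$$

No further update occurs, so (2.7) and (3.3) show that

$$\psi(x_k)\to0\quad\Longrightarrow\quad\|c_k\|>t\ \text{ for all large }k.\tag{3.4}$$

The matrices $H_k$ and $J_k^TJ_k$ are bounded. Lemma 3.1(ii) and (2.5) therefore give $\kappa>0$ with

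$$\Delta q_k(s_k)\ge\kappa\chi_k\Theta_k\quad\text{and}\quad\Delta q_k^v(r_k)\ge\kappa\phi_k\theta_k.\tag{3.5}$$

*Step 1: $\psi(x_k)\to0$ along any subsequence on which $\delta_k\to0$.* The trial points are bounded because $\|s_k\|\le2\delta\chi_k$. By Taylor's theorem, the actual and predicted reductions in $\mathcal L$ differ by at most $C\Theta_k^2$ for some constant $C$. For $k\notin\mathcal S$ this gives

$$(1-\eta_s)\kappa\chi_k\Theta_k\le(1-\eta_s)\Delta q_k(s_k)\le C\Theta_k^2.$$

Since $0<\Theta_k\le2\delta_{k+1}/\gamma_\delta$, we obtain $\chi_k=O(\delta_{k+1})$ for $k\notin\mathcal S$. Whenever $\delta_k<\delta_R$, iteration $k-1$ was unsuccessful. Then $x_k=x_{k-1}$, and

$$\psi(x_k)=\chi_{k-1}+o(1)=O(\delta_k)+o(1).$$

*Step 2: $\mathcal S$ is infinite.* Otherwise $x_k$ is eventually a fixed point $x$, and $\delta_k\to0$. Step 1 gives $\psi(x)=0$, and (3.4) gives $c(x)\neq0$. If $\mu_*=0$, then $x$ is an infeasible stationary point and the algorithm would have stopped. If $\mu_*>0$, then eventually $\chi_k=\psi(x)=0$, contrary to $\chi_k>0$.

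*Step 3: $\psi(x_k)\to0$.* For fixed $a$, the right side of (3.2) is bounded in $b$. By (3.5), $\chi_k\Theta_k\to0$ along $\mathcal S$. If $\psi(x_k)$ stayed away from zero on an infinite subset of $\mathcal S$, then (3.3) and (2.3) would force $\delta_k\to0$ there, contradicting Step 1. Hence $\psi(x_k)\to0$ along $\mathcal S$. This extends to all $k$, because $x_k=x_{k'}$ for the first $k'\in\mathcal S$ with $k'\ge k$.

*Step 4: $\phi_k\to0$.* By Step 3 and (3.4), $\|c_k\|>t$ for large $k$. The second term of the minimum in (2.5c) then exceeds $\frac12(1-\kappa_t^2)t^2$. The left side of (2.5c) tends to zero, since $\|s_k\|\le2\delta\chi_k\to0$. Thus $\Delta q_k^v(r_k)\to0$, and (3.5) gives

$$\phi_k\min\{\delta_k,\delta\phi_k\}\to0.$$

At indices that immediately follow a success we have $\delta_k\ge\delta_R$, so $\phi_k\to0$ along these indices. There are infinitely many of them by Step 2, and $\phi_k$ changes at no other index. Hence $\phi_k\to0$. □

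### 3.2 Infinitely many multiplier updates

In this case (2.8) shows that $t_j$ and $T_j$ tend to zero at least geometrically. The optimality statements rest on the following condition from [7]:

$$\text{for some integer }p\ge1,\qquad\mu_{k_j-1}\ge\gamma_\mu^p\,\mu_{k_{j-1}-1}\quad\text{for all large }j.\tag{3.6}$$

**Lemma 3.4** *If there are infinitely many multiplier updates, then $c_{k_j}\to0$. If (3.6) also holds, then $F_{\rm L}(x_{k_j},\widehat y_{k_j})\to0$.*

*Proof* The first claim follows from $\|c_{k_j}\|\le t_j$. For the second, write $k=k_j-1$, $x=x_{k_j}$, and $\nu_j:=\min\{1,\mu_k\}$. By (2.2), Lemma 3.1(i), and (2.6),

$$\|F_{\rm AL}(x,y_k,\mu_k)\|\ge\nu_j\|F_{\rm L}(x,\pi(x,y_k,\mu_k))\|\ge\nu_j\|F_{\rm L}(x,\widehat y_{k_j})\|.$$

So both terms of the minimum in (2.7) are at least $\nu_j\|F_{\rm L}(x,\widehat y_{k_j})\|$. For large $j$, (2.8) and (3.6) now give

$$\|F_{\rm L}(x_{k_j},\widehat y_{k_j})\|\le\frac{T_j}{\nu_j}=\gamma_T\frac{\nu_{j-1}}{\nu_j}T_{j-1}\le\gamma_\mu^{-p}T_{j-1}\to0.\qquad\square$$

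The iterates between updates remain to be considered. For them we need a condition that is absent from [7]:

$$\mu_{k_j}\omega_j\to0,\qquad\text{where}\quad\omega_j:=\max_{k_j\le k<k_{j+1}}y_{k_j}^T(c_k-c_{k_j})\ge0.\tag{3.7}$$

**Lemma 3.5** *If there are infinitely many multiplier updates, $\mu_k\to0$, and (3.7) holds, then $c_k\to0$.*

*Proof* For $k_j\le b<k_{j+1}$, Lemma 3.2 with $a=k_j$ gives

$$v_b\le\tfrac12t_j^2+\mu_{k_j}\Big(2\sup_k|f_k|+\omega_j\Big),$$

and the right side tends to zero as $j\to\infty$. □

### 3.3 The overall convergence result

**Theorem 3.6** *Under Assumption 3.1, one of the following occurs.*

*(i) Every limit point of $\{x_k\}$ is an infeasible stationary point.*

*(ii) There are infinitely many multiplier updates, $\mu_k\not\to0$, and every limit point of $\{(x_{k_j},\widehat y_{k_j})\}_{j\ge1}$ is first-order optimal.*

*(iii) There are infinitely many multiplier updates, $\mu_k\to0$, and every limit point of $\{x_{k_j}\}$ is feasible. Moreover:*

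- *(a) if (3.6) holds, every limit point of $\{(x_{k_j},\widehat y_{k_j})\}_{j\ge1}$ is first-order optimal;*
- *(b) if (3.7) holds, every limit point of $\{x_k\}$ is feasible.*

*Proof* The maps $c$, $F_{\rm L}$, and $F_{\rm FEAS}$ are continuous. With finitely many updates, Lemma 3.3 gives (i). Suppose there are infinitely many. If $\mu_k\not\to0$, then $\mu_k$ is eventually constant, so (3.6) holds and Lemma 3.4 gives (ii). If $\mu_k\to0$, then Lemmas 3.4 and 3.5 give (iii). □

Part (i) is the first case of [7, Theorem 3.14]. Part (ii) is its second case, with the subsequence made explicit. Under (3.6), its third case asserts optimality of the limit points of either $\{(x_{k_j},\widehat y_{k_j})\}$ or $\{(x_{k_j},y_{k_j-1})\}$, along some infinite set of indices $j$. Part (iii)(a) is stronger, since the first alternative always holds and no further subsequence is needed.

The only place where Theorem 3.6 says less is (iii)(b), whose conclusion is claimed in [7] without (3.7). The next result identifies situations in which this difference disappears.

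**Corollary 3.7** *Under Assumption 3.1, the conclusion of [7, Theorem 3.14] holds exactly as published if any one of the following is true.*

*(a) The sums $B_k:=\sum_{i<k}y_i^T(c_{i+1}-c_i)$ form a bounded sequence.*

*(b) The sequence $\{y_k\}$ is bounded, or $\mu_ky_k\to0$.*

*(c) Each $\widehat y_{k+1}$ is either $y_k$ or $\pi(x_{k+1},y_k,\mu_k)$, as in [7, (3.83) and Sect. 4.1].*

*Proof* We need only verify (3.7) in case (iii). Under (a), the numbers $\omega_j=\max_{k_j\le k<k_{j+1}}(B_k-B_{k_j})$ are bounded. Under (b), use $\omega_j\le2\|y_{k_j}\|\sup_k\|c_k\|$.

Under (c), the $h$th update moves the multiplier by at most $t_h/\mu_{k_h-1}$. Since $\{\mu_k\}$ is nonincreasing,

$$\mu_k\|y_k\|\le\mu_k\|y_{k_i}\|+\sum_{h>i}t_h\quad\text{for }k\ge k_i.$$

Letting $k\to\infty$ and then $i\to\infty$ shows that (b) holds. □

Condition (a) locates the gap in the published argument. The proof of [7, Lemma 3.7] applies Dirichlet's test, which requires all the sums $B_k$ to be bounded. When there are infinitely many updates, however, the estimate given there covers only sums that end at an update index $k_j$. The omitted part is what $\omega_j$ measures, and the next section shows that it can be unbounded.

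## 4 A counterexample

We construct a run that repeatedly visits a feasible point at which $J=0$. There (2.6) places no restriction on $\widehat y$, and a large multiplier drives the iterates away again.

**Proposition 4.1** *There are a polynomial instance of (2.1), admissible parameters, and a run of Algorithm 1 satisfying Assumption 3.1 such that $\mu_k\to0$ and $\{x_k\}$ has both a feasible and an infeasible limit point. None of the three cases of [7, Theorem 3.14] holds for this run.*

*Proof* Write $x=(\xi,\zeta)$, and let

$$X=[0,1]^2,\qquad f(x)=\xi(\zeta-1),\qquad c(x)=\xi^2(1+\zeta)+\zeta^2(2-\zeta).$$

Then

$$\nabla f=\begin{pmatrix}\zeta-1\\ \xi\end{pmatrix},\qquad\nabla c=\begin{pmatrix}2\xi(1+\zeta)\\ \xi^2+4\zeta-3\zeta^2\end{pmatrix},\qquad\nabla^2c=\begin{pmatrix}2(1+\zeta)&2\xi\\2\xi&4-6\zeta\end{pmatrix}.$$

Let $\tau_0:=8^{-N}$ for a sufficiently large integer $N$, and $\tau_{j+1}:=\tau_j^2/8$. Choose

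$$\gamma_\mu=\gamma_T=\tfrac18,\quad\kappa_1=\tfrac12,\quad\eta_s=\tfrac14,\quad\epsilon=2,\quad\delta=4,\quad\delta_R=\delta_0=2,\quad Y=1,$$

with any admissible values for the other constants. Start from

$$x_0=(0,0),\quad\mu_0=\tau_0,\quad y_0=Y_1=\tau_0^{-2},\quad T_1=t_0=\tau_1,\quad t_1=\tau_2.$$

Since $t_{j+1}\le t_j^3$ for $j\ge1$, induction gives $t_j\le\tau_{j+1}$ for every target generated.

We always take $r_k=\bar r_k$. Each step $s_k$ below satisfies $c_k+J_ks_k=0$, so $\Delta q_k^v(s_k)=v_k$ and (2.5c) holds. Each is also successful, so inductively $\delta_k\ge2$ and $\Theta_k\ge\min\{2,4\chi_k\}$.

We claim that iteration $3j$ begins, after exactly $j$ updates, with

$$x=(0,0),\qquad\mu=\tau_j,\qquad y=\tau_j^{-2},\qquad T_{j+1}=\tau_{j+1}.\tag{4.1}$$

This holds for $j=0$. Assume it for some $j$ and write $\tau=\tau_j$. The current feasibility target satisfies $t_{j+1}<\tau^2$. The constants in the $O(\cdot)$ terms below are absolute, so one choice of $N$ serves for all $j$.

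*Iteration $k=3j$: from $(0,0)$ to $(\tau,0)$.* Here $c_k=0$, $J_k=0$, and $\|F_{\rm L}\|=1$, so the algorithm does not stop. We have $\nabla_x\mathcal L=(-\tau,0)$ and $\chi_k=\tau$. The first Cauchy trial $(\tau,0)$ has predicted reduction $\tau^2+\tau$ and satisfies (2.4). Take it as $s_k$. The actual reduction is $\tau^2+\tau-\tau^4/2$, so the step is successful. No update occurs, because $c_{k+1}=\tau^2>t_{j+1}$.

*Iteration $k=3j+1$: from $(\tau,0)$ to $(0,1)$.* Here $c_k=\tau^2$, $J_k=(2\tau,\tau^2)$, and $\phi_k=2\tau^3$, so the algorithm does not stop. Since $\mu y=1/\tau$,

$$\nabla_x\mathcal L=(-2,0)+O(\tau),\qquad H_k=-\tau^{-1}\operatorname{diag}(2,4)+O(1).$$

Thus $\chi_k\ge1-\tau$ and $\Theta_k\ge2$. Uniformly for $d\in[-1,1]^2$,

$$\Delta q_k(d)=(d_1^2+2d_2^2)/\tau+O(1).$$

Take $s_k=(-\tau,1)$. Then $\Delta q_k(s_k)=2/\tau+O(1)$ and $\Delta q_k(\bar s_k)\le3/\tau+O(1)$, so (2.5a) holds. The actual reduction is $1/\tau+O(1)$, so $\rho_k=\frac12+O(\tau)$ and the step is successful. No update occurs, because $c_{k+1}=1$.

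*Iteration $k=3j+2$: from $(0,1)$ to $(0,0)$.* Here $c_k=1$, $J_k=(0,1)$, and $\phi_k=1$, so the algorithm does not stop. Since $\nabla_x\mathcal L=(0,1-\mu y)$, we have $\chi_k=0$ exactly when $\mu y\ge1$. Initially $\mu y=1/\tau$ is a power of $8$. The first steering loop therefore ends with $\mu_ky=\frac18$, that is, with $\mu_k=\tau_{j+1}$.

Now $\chi_k=\frac78$ and $\Theta_k\ge2$. The Cauchy step has the form $(0,-z)$, and

$$\Delta q_k((0,-z))=\tfrac78z-\tfrac58z^2\le\tfrac{49}{160}<\tfrac12.$$

The step $s_k=(0,-1)$ has predicted reduction $\frac14$, so it satisfies (2.5a). Its actual reduction is $\frac38$, so it is successful.

*The update.* At $x_{k+1}=(0,0)$ we have $c_{k+1}=0$ and

$$\|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|=\tau_{j+1}=T_{j+1},$$

so an update occurs. Since $J_{k+1}=0$, the residual $F_{\rm L}(x_{k+1},\cdot)$ is constant, and $\widehat y_{k+1}:=\tau_{j+1}^{-2}$ satisfies (2.6). This estimate is accepted in full, because $Y_{j+2}\ge t_j^{-2}\ge\tau_{j+1}^{-2}$. Finally, $T_{j+2}=\tau_{j+1}^2/8=\tau_{j+2}$. This proves (4.1) for $j+1$.

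The run thus visits the feasible point $(0,0)$ and the infeasible point $(0,1)$ infinitely often, while $\mu_k\to0$. The feasible limit point excludes the first case of [7, Theorem 3.14], the limit $\mu_k\to0$ excludes the second, and the infeasible limit point excludes the third. □

In this run $\mu_{k_j}\omega_j=1/\tau_j\to\infty$, in agreement with Theorem 3.6.

## 5 Conclusion

For twice continuously differentiable problems and bounded iterates, the convergence theory of the adaptive AL trust region method follows from an elementary estimate along projected paths, a telescoping inequality, and the reset of the radius after accepted steps. These give every assertion of [7, Theorem 3.14] except the unconditional feasibility claim in its third case, which is false. That claim holds under (3.7), a sufficient condition that we do not claim to be necessary.

The counterexample relies on the freedom in choosing multiplier estimates, so it does not affect the rule implemented in [7]. If that freedom is wanted, one can replace the safeguard in (2.8) by $Y_{j+1}=\max\{Y_j,\mu_k^{-1/2}\}$, in the spirit of [1]. Section 3 never uses the formula for $Y_{j+1}$, and this choice gives $\mu_ky_k\to0$ whenever $\mu_k\to0$. Under Assumption 3.1, the published conclusions then hold for all estimates satisfying (2.6).
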